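\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{nashthm}{Nash's Theorem}
\newtheorem*{covthm}{Change of Variables Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf A short proof of Nash's Theorem via replicator maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that every finite game has a mixed Nash equilibrium which is invariant under the symmetries of the game. The proof uses no fixed point theorem. Its only tools are the inverse function theorem and the change of variables formula for diffeomorphisms.

We study the polynomial map which multiplies the probability of each pure strategy by $1-tr$, where $r$ is the gain from deviating to that strategy. For small $t$ this map permutes the completely mixed invariant profiles. A device of Milnor and Rogers shows that its image still covers them for every $t$. For $t>0$, a profile whose image is completely mixed has all gains less than $1/t$, and the theorem follows by compactness.
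\end{abstract}

\section{Introduction}
Nash's Theorem says that a finite game has an equilibrium in mixed strategies, and that this equilibrium can be chosen to share all the symmetries of the game \cite{nash}. The usual proof is brief because it leaves the work to Brouwer's Fixed Point Theorem. Proofs which include that work mostly follow one of three routes.

The first route is combinatorial. One proves a lemma like Sperner's by a parity argument, obtains Brouwer's Theorem in the limit of fine grids, transfers it to the set of strategy profiles, and applies it to a map built by Nash. Takeuchi and Suzuki \cite{ts} and Petri and Voorneveld \cite{pv} give economical versions of the first two steps, and Lyu and Li \cite{ll} have formalized a whole chain of this kind. The path-following proof of Lemke and Howson for two players \cite{lh} also rests on parity.

The second route goes through algebraic topology. For instance, Kohlberg and Mertens \cite{km} show by a homotopy that the projection from the graph of the equilibrium correspondence to the space of games is onto.

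The third route proves Brouwer's Theorem by calculus and then continues as the first does. The shortest arguments of this kind that we know are those of Milnor \cite{milnor} and Rogers \cite{rogers}, and a variant due to Krylov \cite{krylov}. They exploit the fact that a certain volume is a polynomial in a parameter.

Stein, Parrilo, and Ozdaglar \cite{spo} proposed a different route, through the Minimax Theorem and a hierarchy of exchangeable equilibria. Hart and Shmaya found an error in the proof of Lemma~4.6 of that paper, as an erratum attached to it explains, so that argument is incomplete.\footnote{Kitti and Salonen \cite{ks} announce a proof of equilibrium existence by induction. We know their paper only from its abstract, which does not mention symmetries, and we make no comparison with it.} We prove the theorem stated there, for any number of players and any symmetry group. We neither use nor repair their construction.

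Our idea is to apply the device of Milnor and Rogers to a polynomial map which the game itself supplies. In a mixed profile $x$, let $x_a$ be the probability of the pure strategy $a$, and let $r_a(x)$ be what its owner would gain by switching to $a$. Define
\[
F_t(x)_a=x_a\bigl(1-t\,r_a(x)\bigr).
\]
If $t>0$ and all the coordinates of $F_t(x)$ are positive, then no deviation from $x$ gains as much as $1/t$. So we need only find one such $x$ for each $t$. For small $t$ the map $F_t$ permutes the completely mixed profiles (Lemma~\ref{lem:small}). The resulting change of variables formula is polynomial in $t$, so it holds for all $t$ (Lemma~\ref{lem:identity}). This prevents $F_t$ from ever missing a completely mixed profile (Theorem~\ref{thm:onto}). Symmetries are handled by working throughout with invariant profiles.

The proof keeps the opening of the third route and dispenses with the rest of it. There is no retraction, no approximation of continuous maps by smooth ones, no passage between a ball and a polytope, and no Nash map. It requires calculus, which the first route does not, but it has no triangulation, labeling, or parity count.

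The ingredients have precedents. Besides the polynomial device, we borrow from Lax \cite{lax} the idea of deducing surjectivity from a change of variables formula by concentrating the integrand near an omitted point. McLennan and Tourky \cite{mt} used a volume polynomial for a face-preserving deformation of a simplex to prove Sperner's Lemma. The map $F_t$ is an Euler step, with time reversed, of the replicator dynamics of Taylor and Jonker \cite{tj}. For $t>0$ and completely mixed $w$, the equation $F_t(x)=w$ is the first-order condition for equilibrium when $t^{-1}\sum_a w_a\log x_a$ is added to the utilities; such logarithmic games go back to Harsanyi \cite{harsanyi}. Our contribution is to combine these into a direct existence proof, which to our knowledge has not appeared before.

Section~\ref{sec:background} fixes notation and recalls the argument of Milnor and Rogers. Section~\ref{sec:replicator} studies the maps $F_t$, and Section~\ref{sec:nash} deduces Nash's Theorem. Section~\ref{sec:conclusion} comments on the scope of the method.

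\section{Background}
\label{sec:background}
The material in this section is standard. We define games and equilibria, state the calculus we need together with its classical application, and then introduce symmetries.

\subsection{Games and equilibria}
\begin{definition}
A \textbf{finite game} consists of a finite set $I$ of players and, for each $i\in I$, a nonempty finite set $C_i$ of \textbf{pure strategies} and a \textbf{utility function} $u_i:C\to\R$, where $C=\prod_i C_i$. Put $A=\bigsqcup_i C_i$. A \textbf{(mixed) profile} is a nonnegative vector $x\in\R^A$ with $\sum_{a\in C_i}x_a=1$ for every $i$. It is \textbf{completely mixed} if every $x_a$ is positive.
\end{definition}

The expected utilities of player $i$ before and after a deviation to $a\in C_i$ are
\begin{equation}
\label{eq:utilities}
u_i(x)=\sum_{s\in C}u_i(s)\prod_{j}x_{s_j},
\qquad
u_i(a,x_{-i})=\sum_{s\in C:\ s_i=a}u_i(s)\prod_{j\ne i}x_{s_j}.
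\end{equation}
We regard both as polynomials on all of $\R^A$.

\begin{definition}
The \textbf{gain} of $a\in C_i$ is the polynomial $r_a(x)=u_i(a,x_{-i})-u_i(x)$. A profile $x$ is a \textbf{Nash equilibrium} if $r_a(x)\le0$ for all $a\in A$.
\end{definition}

\subsection{Milnor and Rogers's proof}
\label{sec:mr}
The only result we quote is the following combination of the inverse function theorem and the change of variables formula \cite[Theorems 2-11 and 3-13]{spivak}. Its textbook proof does not involve Brouwer's Theorem or degree theory.

\begin{covthm}
Let $U\subseteq\R^d$ be open and let $F:U\to\R^d$ be injective and continuously differentiable, with $\det DF>0$ on $U$. Then $F(U)$ is open, and every integrable function $p$ on $F(U)$ satisfies
\[
\int_U p(F(x))\det DF(x)\,dx=\int_{F(U)}p(y)\,dy.
\]
\end{covthm}

For comparison, here is how one reaches Nash's Theorem from this statement by way of \cite{milnor,rogers} and \cite{nash}. Nothing below depends on this outline.
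\begin{enumerate}
\item Given a smooth retraction $f$ of a ball onto its boundary, show that $(1-t)\,\mathrm{id}+tf$ permutes the ball for small $t$.
\item Conclude that the integral of its Jacobian, a polynomial in $t$, is constant.
\item Show that the Jacobian vanishes at $t=1$, so that no such retraction exists.
\item Construct a retraction from a smooth self-map of the ball without fixed points, and check that it is smooth.
\item Extend the resulting fixed point theorem to continuous maps by approximation.
\item Transfer it from the ball to the polytope of invariant profiles.
\item Define Nash's map and verify that its fixed points are equilibria.
\end{enumerate}
Lemmas~\ref{lem:small} and~\ref{lem:identity} are our counterparts of the first two steps. The other five are replaced by the choice of one quadratic polynomial, a sign check, and a limit.

\subsection{Groups acting on games}
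\begin{definition}
A group $G$ is a \textbf{symmetry group} of a game if it acts on $I$ and on $A$ in such a way that $g\cdot C_i=C_{g\cdot i}$ and $u_{g\cdot i}(g\cdot s)=u_i(s)$ for all $g\in G$, $i\in I$, and $s\in C$. Here $g\cdot s\in C$ is given by $(g\cdot s)_{g\cdot i}=g\cdot s_i$. A vector $x\in\R^A$ is \textbf{$G$-invariant} if $x_{g\cdot a}=x_a$ for all $g$ and $a$.
\end{definition}

Our goal is the following statement. Taking $G$ trivial gives the existence of equilibria in an arbitrary finite game.

\begin{nashthm}
Every finite game with symmetry group $G$ has a Nash equilibrium which is $G$-invariant.
\end{nashthm}

From now on we fix the game and the group, and write
\begin{gather*}
H=\Bigl\{x\in\R^A \Bigm| x\text{ is $G$-invariant and }\sum_{a\in C_i}x_a=1\text{ for all }i\Bigr\},\\
K=\{x\in H\mid x_a\ge0\text{ for all }a\},\qquad
U=\{x\in H\mid x_a>0\text{ for all }a\}.
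\end{gather*}
Thus $H$ is an affine space and $K$ is the compact convex set of $G$-invariant profiles. The set $U$ is convex and open in $H$. It is nonempty, because $|C_{g\cdot i}|=|C_i|$ makes the profile of uniform distributions $G$-invariant.

\section{Replicator maps}
\label{sec:replicator}
In this section we define the maps $F_t$ and show that $F_t(K)$ always contains $U$. We treat small values of $t$ first and then pass to arbitrary values.

\subsection{Definition and an example}
\begin{definition}
The \textbf{replicator map with step $t\in\R$} is the map $F_t:H\to\R^A$ given by $F_t(x)_a=x_a(1-t\,r_a(x))$.
\end{definition}

\begin{proposition}
\label{prop:H}
For every $t$, the map $F_t$ sends $H$ into $H$.
\end{proposition}

\begin{proof}
Let $x\in H$. By \eqref{eq:utilities} we have $\sum_{a\in C_i}x_ar_a(x)=u_i(x)-u_i(x)=0$, so each player's coordinates in $F_t(x)$ sum to one. Substituting $g\cdot s$ for $s$ in \eqref{eq:utilities} gives $r_{g\cdot a}(x)=r_a(x)$, so $F_t(x)$ is $G$-invariant.
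\end{proof}

\begin{example}
Take the game of chicken, with payoff matrix $\left[\begin{smallmatrix}4&1\\5&0\end{smallmatrix}\right]$ for the row player and its transpose for the column player, and let $G$ swap the players. An invariant profile is described by the probability $x\in[0,1]$ of the first strategy, and
\[
F_t(x)=x-t\,x(1-x)(1-2x).
\]
The endpoints are fixed although they are not equilibria, and for large $t$ the image of $[0,1]$ extends far outside $[0,1]$. Neither fact matters. The image covers $(0,1)$, and for $t>0$ any $x\in[0,1]$ which lands in $(0,1)$ is within $1/t$ of the equilibrium $1/2$.
\end{example}

If $H$ is a single point then $U=K=H$ and Theorem~\ref{thm:onto} below is immediate from Proposition~\ref{prop:H}. So for the rest of this section we assume $d=\dim H\ge1$, and we identify $H$ with $\R^d$ by an affine isometry. Open sets, derivatives, and integrals refer to this $\R^d$, while $x_a$ keeps its original meaning. By Proposition~\ref{prop:H} we can write
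\[
F_t(x)=x-t\,v(x)
\]
for a polynomial map $v:\R^d\to\R^d$. Hence the Jacobian $J_t(x)=\det DF_t(x)$ is a polynomial in $(t,x)$, and $J_0=1$.

\subsection{Small steps}
\begin{lemma}
\label{lem:small}
For all sufficiently small $t>0$, the map $F_t$ restricts to a bijection of $U$ onto itself, and $J_t>0$ on $U$.
\end{lemma}

\begin{proof}
Polynomials are bounded and Lipschitz on the compact convex set $K$. So for all sufficiently small $t>0$ we have
\[
|F_t(x)-F_t(y)|\ge\tfrac12|x-y|,\qquad J_t(x)>0,\qquad 1-t\,r_a(x)>0
\]
for all $x,y\in K$ and $a\in A$. By the first inequality $F_t$ is injective on $U$. By the second and the Change of Variables Theorem, $F_t(U)$ is open. By the third, a point $x\in K$ has $F_t(x)_a>0$ exactly when $x_a>0$, so
\[
F_t(U)=U\cap F_t(K).
\]
Since $F_t(K)$ is compact, the nonempty open set $F_t(U)$ is also a relatively closed subset of $U$. But $U$ is connected, so $F_t(U)=U$.
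\end{proof}

\subsection{Arbitrary steps}
For large $t$ the map $F_t$ need not be injective and $J_t$ may change sign. The change of variables formula survives nonetheless.

\begin{lemma}
\label{lem:identity}
For every polynomial $p$ on $\R^d$ and every $t\in\R$,
\begin{equation}
\label{eq:identity}
\int_U p(F_t(x))\,J_t(x)\,dx=\int_U p(y)\,dy.
\end{equation}
\end{lemma}

\begin{proof}
The left side is a polynomial in $t$, because the integrand is a polynomial in $(t,x)$ and $U$ is bounded. By Lemma~\ref{lem:small} and the Change of Variables Theorem it equals the right side for all small $t>0$, and therefore for all $t$.
\end{proof}

\begin{theorem}
\label{thm:onto}
For every $t\in\R$ we have $U\subseteq F_t(K)$.
\end{theorem}

\begin{proof}
Suppose $w\in U$ lies outside the compact set $F_t(K)$. Choose $\delta,R>0$ with $\delta\le|y-w|\le R$ for all $y\in F_t(K)$, and put
\[
q(y)=1+\frac{\delta^2-|y-w|^2}{R^2}.
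\]
Then $0\le q\le1$ on $F_t(K)$. Since $q(w)>1$, there are a constant $c>1$ and a ball $B\subseteq U$ around $w$ on which $q\ge c$. Taking $p=q^{2k}$ in \eqref{eq:identity} gives
\[
c^{2k}\operatorname{vol}(B)\le\int_U q(y)^{2k}\,dy=\int_U q(F_t(x))^{2k}J_t(x)\,dx\le\int_U|J_t(x)|\,dx
\]
for every positive integer $k$. The left side is unbounded in $k$, a contradiction.
\end{proof}

\section{Nash's Theorem}
\label{sec:nash}
It remains to read off what Theorem~\ref{thm:onto} says about gains.

\begin{nashthm}
Every finite game with symmetry group $G$ has a Nash equilibrium which is $G$-invariant.
\end{nashthm}

\begin{proof}
Since $U$ is nonempty, Theorem~\ref{thm:onto} gives for each positive integer $t$ a point $x^{(t)}\in K$ with $F_t(x^{(t)})\in U$. This means that
\[
x^{(t)}_a\bigl(1-t\,r_a(x^{(t)})\bigr)>0\qquad\text{for all }a\in A.
\]
The first factor is nonnegative, so the second is positive, and $r_a(x^{(t)})<1/t$. By compactness a subsequence of the $x^{(t)}$ converges to some $x\in K$. This $x$ is a $G$-invariant profile, and by continuity $r_a(x)\le0$ for all $a$.
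\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Nash's Theorem, symmetries included, follows from the single identity \eqref{eq:identity}. Two features of the replicator map account for the brevity of the proof. It is polynomial, so the device of Milnor and Rogers applies to it with no smoothing. Its coordinates also factor: the factor $x_a$ controls the boundary when $t$ is small, and the factor $1-t\,r_a(x)$ bounds the gains when $t$ is large.

A topologist will recognize \eqref{eq:identity} as saying that $F_t$ has degree one over $U$. The proof thus establishes by calculus the one instance of degree theory that the theorem needs. It does not supply an efficient algorithm, and it does not settle whether the convexity methods of \cite{spo} can be made to give a proof.

\end{document}
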